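\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\size}{\mathrm{size}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator*{\Res}{Res}

\title{Sparse Remainders without the Quotient:\\ Arithmetic Modulo a Sparse Integer Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse remainder problem, integer polynomials $f$ and $g$ are given as lists of non-zero terms, with exponents in binary, and the task is to output $f \bmod g$. The quotient can be exponentially long even when the remainder is tiny, and the known algorithms for general $g$ can then take exponential time. We give a Monte Carlo algorithm which, for every $g$, takes an upper bound $k$ on the bit size of the remainder and computes the remainder in time polynomial in $k$ and the input size. The same holds for products and inverses modulo $g$, and for reducing any ratio of sparse polynomials that has no pole at a root of $g$. For remainders, products and inverses, the bound need not be supplied if $g$ has no cyclotomic factor or has a constant number of terms. For general ratios it cannot be dropped unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
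\end{abstract}

\section{Introduction}

Reduction modulo a polynomial is the basic step of computing in quotient rings, and it lies behind modular inversion, partial fractions and Chinese remaindering. For polynomials stored as coefficient vectors, all these tasks take a nearly linear number of arithmetic operations. A polynomial stored as a list of its non-zero terms, however, may have a degree exponential in its description. The result of an operation may then be very short or very long, and the natural goal is an algorithm whose cost depends only on the sizes of the input and the output.

For multiplication this goal has been reached. Cole and Hariharan \cite{CH02} treated non-negative coefficients, and Arnold and Roche \cite{AR15} obtained a time governed by the sumset of the supports. Nakos \cite{Nak20} then showed that one need not pay for terms that cancel; see \cite{GGP20,HCQG26} for later work on the bit complexity. This also settles cyclic convolution, that is, multiplication modulo $x^N-1$, in polynomial time. It is natural to ask what happens when $x^N-1$ is replaced by an arbitrary sparse modulus $g$.

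Cancellation is a much larger obstacle here. In a product at most quadratically many terms cancel, whereas in a reduction exponentially many can. For instance, let
\[
g=(x^a-1)(x^{a+1}-1),\qquad f=(x^{a(a+1)}-1)(x-1)+1 .
\]
The input has $O(\log a)$ bits and $f\bmod g=1$. But the quotient has $\Theta(a)$ terms, and so does $x^{a(a+1)}\bmod g$. Thus long division and term-by-term reduction both take exponential time.

Sparse division algorithms charge for the quotient. This is true of the heap-based methods \cite{Joh74,MP11} and of the nearly linear algorithms for exact division \cite{GGP21,GGPR22,NS24}. The division problem in Roche's survey \cite[Open Problem 2]{Roc18} also counts the quotient as part of the output. The quotient can be avoided when $g$ has small degree, and in that case individual coefficients of an exact quotient are accessible too \cite{Moh26}. Giorgi, Grenet and Perret du Cray \cite{GGP23} study products modulo a sparse $g$. Their bound on the growth during reduction is exponential in the ratio between $\deg g$ and the gap separating its two highest exponents. There are also reasons for pessimism. Plaisted \cite{Pla84} proved that finding the degree of $f\bmod g$ is $\mathsf{NP}$-hard, and so is deciding whether $f$ and $g$ have a common root. The latter is an obstruction to output-sensitive algorithms for the greatest common divisor; see also \cite{DC09,CFG26}.

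In this paper we show that short remainders are nevertheless easy to find. For every sparse $g$, given a bound on the size of the answer, we compute remainders, products and inverses modulo $g$ in randomized time polynomial in the input size and that bound. To our knowledge, no such algorithm was known for any of the three operations. The main new step is an identity that reduces an arbitrary remainder to $O(\log\deg g)$ remainders whose degree falls noticeably short of the degree of the modulus. Each of these is determined by polynomially many complex roots of its modulus. Our exponents are large and we do not optimize them. The method is analytic and does not apply to finite fields.

\section{Preliminaries}

A polynomial $f=\sum_c f_cx^c\in\Q[x]$ is stored as the list of pairs $(c,f_c)$ with $f_c\ne0$, in binary, and $\size(f)$ is the length of this list in bits. Running times count bit operations. We write $\supp(f)$ for the set of exponents, $\|f\|_0=|\supp(f)|$ and $\|f\|_1=\sum_c|f_c|$. We call $f$ \emph{$s$-bounded} if $\|f\|_0\le s$, $\deg f\le 2^s$, and there is a positive integer $q\le 2^s$ with $qf\in\Z[x]$ and $\|qf\|_1\le 2^s$. A polynomial of size $s$ is $O(s)$-bounded, and an $s$-bounded one has size $O(s^2)$.

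Let $f^{[j]}=f^{(j)}/j!$ and $\theta f=xf'$. The closed disc with center $\xi$ and radius $\rho$ is $\D(\xi,\rho)$. The order of vanishing of a rational function $F$ at $\alpha$ is $\ord_\alpha F$. For $\alpha\neq 0$ we have $\ord_\alpha f\ge\mu$ if and only if $\theta^jf(\alpha)=0$ for all $j<\mu$. By Vandermonde's determinant, $\ord_\alpha f<\|f\|_0$ if $f\neq0$ and $\alpha\ne 0$.

We write $F\equiv r\pmod g$ if $\ord_\alpha(F-r)\ge\ord_\alpha g$ at every complex root $\alpha$ of $g$. If $F\in\Q(x)$ has no pole at a root of $g$, exactly one $r\in\Q[x]$ with $\deg r<\deg g$ satisfies this congruence. We denote it by $F\bmod g$.

We use the following known facts.
\begin{enumerate}
\item[(F1)] The Mahler measure of $p=a\prod(x-\alpha)$ is $M(p)=|a|\prod\max(1,|\alpha|)$. If $p$ divides a non-zero $h$ in $\Z[x]$, then $M(p)\le\|h\|_1$. Reversing the coefficients preserves $M(p)$.
\item[(F2)] If $\alpha\ne0$ is algebraic of degree $d$ and not a root of unity, its absolute logarithmic Weil height satisfies $\hgt(\alpha)\ge 1/(2d\ln^3(3d))$. This follows from Voutier's explicit form of Dobrowolski's theorem \cite{Vou96}, and is trivial for $d=1$.
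\item[(F3)] All roots of a densely given polynomial over $\Q(\sqrt{-1})$ can be approximated to $b$ bits in time polynomial in its size and $b$ \cite{Pan02}.
\item[(F4)] Given a sparse $h\in\Z[x]$ and $n$ in binary, one can decide in deterministic polynomial time whether $h$ vanishes at the primitive $n$-th roots of unity \cite{CTV10}.
\item[(F5)] Suppose $\sum_{i=1}^t a_i\zeta_i=0$, where the $a_i$ are non-zero rationals and the $\zeta_i$ are roots of unity, and no proper non-empty subsum vanishes. Then $(\zeta_i/\zeta_j)^\Pi=1$ for all $i,j$, where $\Pi\le4^t$ is the product of the primes up to $t$ \cite{Man65}.
\end{enumerate}

In a computation with size parameter $s$, a complex number is \emph{accessible} if its modulus is at most $2^{\poly(s)}$ and we can approximate it to within $2^{-b}$ in time $\poly(s,b)$. The following operations preserve accessibility, since each loses only $\poly(s)$ bits of precision:
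\begin{itemize}
\item sums, products and determinants with $\poly(s)$ entries;
\item division by a number of modulus at least $2^{-\poly(s)}$;
\item powers $z^c$ with $c\le2^{\poly(s)}$ and $\max(1,|z|)^c\le 2^{\poly(s)}$;
\item taking the first $\poly(s)$ coefficients of a product of $\poly(s)$ power series, or of a quotient whose denominator has a constant term of modulus at least $2^{-\poly(s)}$.
\end{itemize}
We nest these operations only a constant number of times before rounding to exact values. Every randomized subroutine is stopped when it exceeds its stated time bound.

\section{Result}

Our main theorem places no restriction on the modulus.

\begin{theorem}\label{thm:main}
Let $P,Q,g\in\Z[x]$ have total size $s$, with $Q\ne0$ and $\deg g\ge1$. Suppose that $P/Q$ has no pole at a root of $g$, and let $r=(P/Q)\bmod g$. Given $P,Q,g$ and an integer $k\ge\size(r)$, we can compute $r$ with probability $99/100$ in time $\poly(s+k)$.
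\end{theorem}

\begin{corollary}\label{cor:ops}
For sparse integer inputs of total size $s$, and given an upper bound $k$ on the size of the answer, each of the following can be computed with probability $99/100$ in time $\poly(s+k)$.
\begin{enumerate}
\item The remainder $f\bmod g$ and the product $f_1f_2\bmod g$.
\item For coprime $f$ and $g$, the inverse of $f$ modulo $g$.
\item For coprime $g_1$ and $g_2$, the numerator over $g_1$ in the partial fraction decomposition of $f/(g_1g_2)$, and the polynomial of degree less than $\deg(g_1g_2)$ with given residues $f_1,f_2$ modulo $g_1,g_2$.
\item The remainder of $f$ modulo $g$ in $\Z[y_1,\dots,y_n][x]$, if $g$ is monic in $x$.
\end{enumerate}
\end{corollary}

The bound $k$ is needed only to know when to stop, and for large classes of moduli it can be found by doubling.

\begin{theorem}\label{thm:nobound}
In Theorem \ref{thm:main}, suppose that $Q$ and $g$ are coprime and that no bound $k$ is given. If $g$ is promised to have no cyclotomic factor, then with probability $99/100$ we can compute $r$ in time $\poly(s+\size(r))$. For arbitrary $g$ with $t$ terms, the same holds with time $t^{O(t)}\poly(s+\size(r))$.
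\end{theorem}

\begin{proposition}\label{prop:hard}
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm that is not given $k$ computes $r$ for all inputs of Theorem \ref{thm:main}, with probability $99/100$, in time $\poly(s+\size(r))$.
\end{proposition}

The instances behind Proposition \ref{prop:hard} allow $Q$ and $g$ to share roots. For coprime $Q$ and $g$, the proof of Theorem \ref{thm:nobound} shows that dropping $k$ for all $g$ is equivalent to testing divisibility of sparse integer polynomials in randomized polynomial time (compare \cite[Open Problem 3]{Roc18}). We do not settle that question.

\section{Overview of the Algorithm}

The algorithm of \cite{Nak20} hashes a product modulo $x^p-1$, which works because hashing respects multiplication. It does not respect reduction modulo $g$, as the unknown quotient survives. The quotient disappears only at the roots of $g$, where $r$ agrees with $P/Q$. These roots determine $r$, but there are exponentially many of them.

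Suppose first that we seek a remainder $u$ modulo a polynomial $h$ of degree $L$, and that $\deg u\le L-L/\poly(s)$. We spend the unused degree on a filter $K$ concentrated near a point $\xi$ of the unit circle. Then $uK/h$ is exponentially small on a circle of radius $\poly(s)/L$ around $\xi$. By the residue theorem, the few roots of $h$ inside this circle give the derivatives of $u$ at $\xi$ to high precision, and Prony's method recovers $u$. Such filters are classical in sampling theory \cite{HT62}, and filtering is a standard tool for sparse Fourier transforms \cite{GMS05}.

In general there is no unused degree, since $r$ may have terms right next to both $0$ and $\deg g$. We create some as follows. Cut $g=g^-+g^+$ and $r=r^-+r^+$ at a random position, which is likely to be far from all their exponents, and consider
\[
\Delta=g^-r^+-g^+r^-=g^-r-g\,r^- .
\]
By the second expression, we know $\Delta$ modulo $g$. By the first, $\Delta$ is sparse and its exponents lie in an interval noticeably shorter than $\deg g$. So we can compute $\Delta$. Now slide $g^+$ and $r^+$ down by a third of the degree. This gives a smaller instance with no more terms, and $\Delta$ is exactly what is needed to pass between the two instances. After $O(\log\deg g)$ rounds the degree is constant.

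The moduli in later rounds have much smaller degree than $P$ and $Q$. At their roots off the unit circle, the terms of $P$ and $Q$ can be doubly exponentially large and nearly cancel. Lenstra's gap theorem \cite{Len99} lets us replace $P$ and $Q$ there by short blocks of their terms. Finally, choosing $\xi$ at random ensures that we never divide by a number that is too small.

\section{Algorithm and Proof}

We start with three estimates. The first says that a sparse polynomial is small only near its roots. Lower bounds in the same spirit are used in \cite{NS24}.

\begin{lemma}\label{lem:distance}
Let $h\in\Z[x]$ have at most $s$ terms, degree $L\ge1$, and $h(0)\ne0$. Let $0<\delta\le1$. If $|z|\le2$ and $z$ is at distance at least $\delta$ from every root of $h$, then
\[
|h(z)|\ge\Big(\frac{\delta}{4L^2}\Big)^{s}\max(1,|z|)^L .
\]
\end{lemma}

\begin{proof}
Expanding $h(z+y)=h(z)\prod_\alpha(1+y/(z-\alpha))$ gives $|z^jh^{[j]}(z)|\le(2L/\delta)^j|h(z)|$. Let $t=\|h\|_0$, fix $b\in\{0,L\}$, and put
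\[
\varphi(y)=\prod_{c\in\supp(h)\setminus\{b\}}(y-c)=\sum_{j<t}a_j\binom yj .
\]
Here $a_j$ is the $j$-th finite difference of $\varphi$ at $0$, so $|a_j|\le2^jL^{t-1}$. Since $\sum_ch_c\binom cjz^c=z^jh^{[j]}(z)$ and $h_b\varphi(b)$ is a non-zero integer,
\[
|z|^b\le|h_b\varphi(b)z^b|=\Big|\sum_{j<t}a_jz^jh^{[j]}(z)\Big|\le L^{t-1}(4L/\delta)^t\,|h(z)| .\qedhere
\]
\end{proof}

The second says that few conjugates of a non-zero algebraic number are tiny, a principle used for identity testing in \cite{CK00}.

\begin{lemma}\label{lem:norm}
Let $h,w\in\Z[x]$ be non-zero, with $\|h\|_1,\|w\|_1\le2^b$, and let $\Lambda>0$. At most $(\deg h+\deg w)\,b/\Lambda$ distinct roots $\alpha$ of $h$ satisfy $0<|w(\alpha)|<2^{-\Lambda}$. At most $(\deg h)\,b/\Lambda$ of them are roots of unity.
\end{lemma}

\begin{proof}
Let $p$ be the product of the distinct primitive irreducible factors of $h$ that do not divide $w$, and let $\nu$ be the number of roots in question. The resultant of $p$ and $w$ is a non-zero integer, and $|w(\alpha)|\le2^b\max(1,|\alpha|)^{\deg w}$ for all $\alpha$. Hence
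\[
1\le 2^{-\Lambda\nu}\cdot2^{b\deg h}\cdot M(p)^{\deg w},
\]
and (F1) gives the first claim. For the second, keep only the cyclotomic factors in $p$, so that $M(p)=1$.
\end{proof}

The third is Lenstra's gap theorem \cite{Len99}, whose proof we recall. Put $\Gamma(s,L)=\lceil2s^2L\ln^3(3L)\rceil$.

\begin{lemma}\label{lem:gap}
Let $w=w_1+w_2+\cdots\in\Z[x]$ be $s$-bounded, where each exponent of a block $w_i$ exceeds all exponents of earlier blocks by more than $\Gamma(s,L)$. Let $\alpha\ne0$ be algebraic of degree at most $L$ and not a root of unity. Then $\ord_\alpha w=\min_i\ord_\alpha w_i$.
\end{lemma}

\begin{proof}
Assume $w\ne0$. It suffices to show that $\theta^jw_i(\alpha)=0$ for all $i$ and all $j<\ord_\alpha w$. Fix such a $j$. Since $j<s$, we have $\|\theta^jw\|_1\le2^{s^2}$. Split $\theta^jw=A+B$ between two blocks, so that the exponents of $A$ are at most $a$, those of $B$ are at least $b$, and $b-a>\Gamma(s,L)$. Let $\beta=A(\alpha)=-B(\alpha)$. At each place $\nu$ of $\Q(\alpha)$,
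\[
|\beta\alpha^{-b}|_\nu\le C_\nu\max(1,|\alpha|_\nu)^{a-b},
\]
where $C_\nu=2^{s^2}$ if $\nu$ is archimedean and $C_\nu=1$ otherwise. To see this, use $A$ if $|\alpha|_\nu\ge1$ and $B$ if not. If $\beta\ne0$, the product formula gives $(b-a)\hgt(\alpha)\le s^2\ln2$, contrary to (F2). So every initial sum of the $\theta^jw_i$ vanishes at $\alpha$, and hence so does each block.
\end{proof}

We can now find the roots of a sparse polynomial in a random small disc, together with exact information about them.

\begin{lemma}\label{lem:roots}
Let $2^{-s}\le\rho\le1/10$, and call a polynomial \emph{short} if its degree is at most $s/\rho$. Let $h\in\Z[x]$ be short, $s$-bounded and non-constant, with $h(0)\ne0$. Let $\mathcal W$ consist of $h$ and at most $s$ other non-zero $s$-bounded integer polynomials. Let $0<\epsilon<1$ and $\Lambda=\lceil16s^5/\epsilon\rceil$.

There is a procedure $\textsc{Roots}$ that picks a uniformly random $2^\Lambda$-th root of unity $\xi$, runs in time $\poly(s/\epsilon)$, and with probability $1-\epsilon$ does the following.
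\begin{enumerate}
\item It finds a set $Z\subseteq\D(\xi,3\rho)$ of roots of $h$ that includes all roots in $\D(\xi,\rho)$. Each $\alpha\in Z$ is accessible (with parameter $s/\epsilon$), and $|\alpha-\xi|\ge2^{-\Lambda}$.
\item It identifies exactly those $\alpha\in Z$ that are roots of unity.
\item For $\alpha\in Z$ and $w\in\mathcal W$ such that $w$ is short or $\alpha$ is a root of unity, it finds $e=\ord_\alpha w$. Moreover, $|w^{[e]}(\alpha)|\ge2^{-\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\deg h$. Call a root $\alpha$ of $h$ \emph{bad} if $0<|w^{[j]}(\alpha)|<2^{-\Lambda}$ for some $j<s$ and some $w\in\mathcal W$ such that $w$ is short or $\alpha$ is a root of unity. As $\|w^{[j]}\|_1\le2^{s^2}$, Lemma \ref{lem:norm} bounds the number of bad roots by
\[
(s+1)\cdot s\cdot\frac{2s}{\rho}\cdot\frac{s^2}{\Lambda}\le\frac{4s^5}{\rho\Lambda}.
\]
For $\tau\le1/2$, a fixed point lies in $\D(\xi,\tau)$ with probability at most $\tau/2+2^{-\Lambda}$. So $\D(\xi,4\rho)$ contains a bad root with probability at most $12s^5/\Lambda\le3\epsilon/4$. Also, $\D(\xi,2^{-\Lambda})$ contains a root with probability at most $2^{s+1-\Lambda}\le\epsilon/4$. Assume that neither event occurs.

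\emph{Separation.} On $\D(\xi,7\rho)$ we have $|h|\le2^s(1+7\rho)^{s/\rho}\le2^{12s}$. Let $\alpha\in\D(\xi,4\rho)$ be a root of multiplicity $\mu<s$. Cauchy's estimate gives $|h^{[j]}(\alpha)|\le2^{12s}\rho^{-j}$. So for $|z-\alpha|=\eta\le\rho/2$,
\[
|h(z)|\ge2^{-\Lambda}\eta^\mu-2^{12s+1}(\eta/\rho)^{\mu+1}.
\]
Hence no other root is within distance $\eta_0=2^{-\Lambda-12s-2}\rho^s$ of $\alpha$.

\emph{Approximation.} Let $\eta<\eta_0/20$. On $\D(\xi,4\rho)$, the $j$-th term of the Taylor series of $h$ at $\xi$ is at most $2^{12s}(4/7)^j$ in modulus. Truncating and rounding gives a polynomial $\tilde h$ in $x-\xi$, of dense size $\poly(s,\log(1/\eta))$, with $|h-\tilde h|<(\eta/4L^2)^s$ on that disc. By Lemma \ref{lem:distance}, $|h-\tilde h|<|h|$ at all points of the disc at distance at least $\eta$ from the roots of $h$. So every root of $\tilde h$ in the disc is within $\eta$ of a root of $h$. Conversely, by Rouch\'e's theorem, every root of $h$ in $\D(\xi,3\rho)$ is within $\eta$ of a root of $\tilde h$.

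Approximate the roots of $\tilde h$ to within $\eta$ by (F3), and keep the approximations that lie in $\D(\xi,2\rho)$. Each is within $2\eta$ of a unique root of $h$, and two of them belong to the same root if and only if they are within $4\eta$ of each other. This defines $Z$. Repeating with smaller $\eta$ gives its elements to any precision.

\emph{Roots of unity.} A root of unity of degree at most $L$ has order at most $2L^2$. Applying continued fractions to an approximation of $\arg(\alpha)/2\pi$, we either see that $\alpha$ is not a root of unity or obtain the only candidate $\zeta$, with $|\zeta-\alpha|<\eta_0$. By separation, $\alpha=\zeta$ if and only if $h(\zeta)=0$, which we test by (F4).

\emph{Orders.} For $\alpha$ and $w$ as in item 3 and $j<s$, the number $w^{[j]}(\alpha)$ is accessible. It is either zero or at least $2^{-\Lambda}$ in modulus, so we can find the first non-zero one.
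\end{proof}

Next is a numerical form of Prony's method, in the manner of Ben-Or and Tiwari \cite{BT88}.

\begin{lemma}\label{lem:prony}
There is a polynomial $\kappa$ with the following property. If $u\in\Q[x]$ is $s$-bounded and $|\xi|=1$, then $u$ can be computed in time $\poly(s)$ from approximations to within $2^{-\kappa(s)}$ of $\xi$ and of $u^{[j]}(\xi)$, $0\le j<2s$.
\end{lemma}

\begin{proof}
The moments $m_j=\theta^ju(\xi)=\sum_cu_c\xi^cc^j$, for $j<2s$, are linear combinations of the numbers $\xi^iu^{[i]}(\xi)$ with integer coefficients of $\poly(s)$ bits. Let $H_j=(m_{a+b})_{0\le a,b<j}$ and $t=\|u\|_0$. Then $\det H_j=0$ for $t<j\le s$, whereas
\[
|\det H_t|=\prod_{c}|u_c|\prod_{c<c'}(c-c')^2\ge2^{-s^2},
\]
with products over $\supp(u)$. This determines $t$. Write $\prod_{c\in\supp(u)}(y-c)=y^t+\sum_{j<t}a_jy^j$. The integers $a_j$ solve $H_ta=-(m_t,\dots,m_{2t-1})^{T}$, so we obtain them by Cramer's rule and rounding. Then (F3) gives $\supp(u)$. A Vandermonde system with non-zero integer determinant gives the numbers $u_c\xi^c$, and so each $u_c$ to within $2^{-2s-2}$. Its denominator is at most $2^s$, so continued fractions recover it. Each step loses $\poly(s)$ bits of precision.
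\end{proof}

The following lemma solves our problem when the remainder leaves some degree unused.

\begin{lemma}\label{lem:low}
Let $h,P,Q\in\Z[x]$ be $s$-bounded, with $Q\ne0$, $h(0)\ne0$ and $L=\deg h\ge1$. Suppose that $P/Q\equiv u\pmod h$, where $u\in\Q[x]$ is $s$-bounded and $\deg u\le(1-1/s)L$. There is a procedure $\textsc{LowRemainder}(P/Q,h,s,\epsilon)$ that returns $u$ with probability $1-\epsilon$ in time $\poly(s/\epsilon)$.
\end{lemma}

\begin{proof}
We may assume that $s$ exceeds any given constant. Substituting $x^{2^s}$ for $x$ and then doubling $s$ preserves the hypotheses, because $h(0)\ne0$. So we may also assume $L\ge2^{s/2}$. Set
\[
m=\kappa(s)+15s^2,\qquad n=\Big\lfloor\frac{L}{sm}\Big\rfloor,\qquad\rho=\frac8n .
\]
Then $8/L\le\rho\le\min(1/10,\,16sm/L)$.

\emph{Step 1: the expansion of $u$ at the nearby roots.} Cut the set $\supp(P)\cup\supp(Q)$ into blocks wherever two consecutive elements differ by more than $L+\Gamma(2s^2,L)$. Let $P_i,Q_i$ be the parts of $P,Q$ in the $i$-th block, both divided by $x^c$, where $c$ is the least element of the block. Their degrees are at most $L\cdot\poly(s)$. Call $\textsc{Roots}$ with radius $\rho$ on $h$, $Q$ and the non-zero $Q_i$, using a size parameter $\poly(s)$ large enough to make $h$ and all $P_i,Q_i$ short. Assume that it succeeds, and let $\xi$ and $Z$ be its output.

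Let $\alpha\in Z$ and $\mu=\ord_\alpha h$. We claim that $u^{[j]}(\alpha)$ is accessible for $j<\mu$. If $\alpha$ is a root of unity, these numbers are the first $\mu$ Taylor coefficients of $P/Q$ at $\alpha$. The Taylor coefficients of $P$ and $Q$ are accessible, and item 3 of Lemma \ref{lem:roots} allows us to divide the two series.

Otherwise, apply Lemma \ref{lem:gap} to $P-Qu$. After clearing denominators this polynomial is $2s^2$-bounded. Since $\deg u<L$, it splits into shifted copies of the $P_i-Q_iu$, separated by more than $\Gamma(2s^2,L)$. Hence, for every $i$,
\[
\ord_\alpha(P_i-Q_iu)\ge\ord_\alpha(P-Qu)\ge\ord_\alpha Q+\mu .
\]
Choose $i$ to minimize $\ord_\alpha Q_i$. Then $\ord_\alpha Q_i\le\ord_\alpha Q$, so $\ord_\alpha(P_i/Q_i-u)\ge\mu$. As $P_i$ and $Q_i$ are short, we can divide their Taylor series instead. This proves the claim.

\emph{Step 2: the filter.} Define
\[
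K(z)=\Big(\frac1n\sum_{j=0}^{n-1}(z/\xi)^j\Big)^m=\Big(\frac{(z/\xi)^n-1}{n\,(z/\xi-1)}\Big)^m,\qquad G=\frac{uK}{h}.
\]
If $|z-\xi|\ge\rho/2=4/n$, then $|K(z)|\le2^{-m}\max(1,|z|)^{nm}$. Since $\deg u+nm\le L$, for such $z$ we have
\begin{equation}\label{eq:filter}
|u(z)K(z)|\le2^{s-m}\max(1,|z|)^L .
\end{equation}
Consider the $L+1$ circles around $\xi$ with radii $\rho/2+j\rho/(4L)$, for $0\le j\le L$. Consecutive radii differ by at least $2/L^2$, so one of these circles is at distance at least $1/L^2$ from all roots of $h$. Using $Z$, we find one at distance at least $1/(4L^2)$ from all roots. Call it $C$. By \eqref{eq:filter} and Lemma \ref{lem:distance}, on $C$ we have
\[
|G|\le2^{s-m}(16L^4)^s\le2^{9s^2-m}.
\]
The radius of $C$ is at least $1/L\ge 2^{-s}$, and $h(\xi)\neq0$. So for $j<2s$ the residue theorem gives
\begin{equation}\label{eq:residue}
\Big|G^{[j]}(\xi)+\sum_{\alpha\in Z\text{ inside }C}\ \Res_{z=\alpha}\frac{G(z)}{(z-\xi)^{j+1}}\Big|
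=\Big|\frac1{2\pi}\oint_C\frac{G(z)\,dz}{(z-\xi)^{j+1}}\Big|\le2^{11s^2-m}.
\end{equation}
The residue at a root $\alpha$ of multiplicity $\mu$ is the coefficient of $(z-\alpha)^{\mu-1}$ in
\[
u(z)\cdot K(z)\cdot\frac{(z-\alpha)^\mu}{h(z)}\cdot\frac1{(z-\xi)^{j+1}} .
\]
It is accessible, by Step 1 and because $|\alpha|^n\le e^{24}$, $|h^{[\mu]}(\alpha)|\ge2^{-\Lambda}$ and $|\alpha-\xi|\ge2^{-\Lambda}$.

\emph{Step 3: recovery.} We have $u=G\cdot(h/K)$. Since $K(\xi)=1$ and $|K^{[j]}(\xi)|\le L^j$, the $j$-th Taylor coefficient of $1/K$ at $\xi$ is at most $(2L)^j$ in modulus. Also $|h^{[j]}(\xi)|\le2^sL^j$. So the moduli of the first $2s$ Taylor coefficients of $h/K$ sum to at most $2^{s+1}(2L)^{2s}\le2^{3s^2}$, and these coefficients are accessible. Thus \eqref{eq:residue} yields accessible numbers within $2^{14s^2-m}\le2^{-\kappa(s)-1}$ of $u^{[j]}(\xi)$, for all $j<2s$. Lemma \ref{lem:prony} now gives $u$.

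The parameters are chosen in the order $m$, $\rho$, $\Lambda$, working precision. Each is polynomially bounded in terms of the earlier ones, and the error in \eqref{eq:residue} does not involve $\Lambda$.
\end{proof}

We turn to the algebraic step that creates unused degree. Given a real number $v$, write $f^-$ for the sum of the terms of $f$ with exponent less than $v$, and let $f^+=f-f^-$.

\begin{lemma}\label{lem:fold}
Let $h(0)\ne0$ and $\deg r<\deg h=L$. Let $L/3<v<2L/3$ be at distance at least $\gamma>0$ from $\supp(h)\cup\supp(r)$. Let $d=\lfloor L/3\rfloor$ and $\lambda\ne0$, and define
\[
\Delta=h^-r^+-h^+r^-,\qquad\hat h=h^-+\lambda x^{-d}h^+,\qquad\hat r=r^-+\lambda x^{-d}r^+ .
\]
\begin{enumerate}
\item $x^{-\lceil v\rceil}\Delta$ is a polynomial of degree at most $L-\gamma$, and $\Delta\equiv h^-r\pmod h$.
\item $\hat h$ and $\hat r$ are polynomials, $\hat h(0)=h(0)$, and $\deg\hat r<\deg\hat h=\lceil2L/3\rceil$.
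\item $\hat hr-h\hat r=(1-\lambda x^{-d})\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every exponent of $\Delta$ is the sum of an integer in $[0,v-\gamma]$ and an integer in $[v+\gamma,L]$. Moreover, $\Delta=h^-r-hr^-$. This gives item 1. Since $d<v$, the shifted terms have positive exponents. Since $L-d>v$, the unshifted terms have exponents less than $L-d=\lceil 2L/3\rceil$. This gives item 2. In $\hat hr-h\hat r$ the products $h^-r^-$ and $h^+r^+$ cancel, and what remains is item 3.
\end{proof}

Algorithm \ref{alg:reduce} applies this step repeatedly. In it, $s$ is such that $P,Q,g$ and the answer are all $s$-bounded, and $s_1=\poly(s)$ is fixed in the proof.

\begin{algorithm}[ht]
\caption{$\textsc{Reduce}(P,Q,g,s)$, for $g(0)\ne0$}\label{alg:reduce}
\begin{algorithmic}
\State $J\gets10^4s^2$,\quad $g_0\gets g$,\quad $W_0\gets0$,\quad $F_0\gets P/Q$,\quad $i\gets0$
\While{$\deg g_i\ge3$}
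\State $L\gets\deg g_i$,\quad $d\gets\lfloor L/3\rfloor$
\State Pick $j\in\{0,\dots,J-1\}$ and $\lambda\in\{1,\dots,2^sJ\}$ uniformly at random.
\State Cut $g_i=g_i^-+g_i^+$ at $v=L/3+(j+\frac12)L/(3J)$.
\State $\Delta\gets x^{\lceil v\rceil}\cdot\textsc{LowRemainder}(x^{-\lceil v\rceil}g_i^-F_i,\ g_i,\ s_1,\ 1/J)$
\State $g_{i+1}\gets g_i^-+\lambda x^{-d}g_i^+$
\State $W_{i+1}\gets\big(g_{i+1}W_i+g\,(1-\lambda x^{-d})\Delta\big)/g_i$\Comment{exact long division}
\State $F_{i+1}\gets(g_{i+1}P-W_{i+1}Q)/(gQ)$\Comment{kept as an unreduced fraction}
\State $i\gets i+1$
\EndWhile
\State $r_i\gets\textsc{LowRemainder}(F_i,\ g_i,\ s_1,\ 1/J)$
\State Return $(W_i+g\,r_i)/g_i$\Comment{exact long division}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replace $s$ by $O(s+k)$, so that $P,Q,g,r$ are all $s$-bounded, and let $F=P/Q$.

Suppose first that $e=\ord_0g>0$. As $F$ has no pole at $0$, we can cancel a power of $x$ to make $Q(0)\ne0$. The part $r_{<e}$ of $r$ of degree less than $e$ is the power series of $F$ truncated at $x^e$. Long division in ascending order finds it one term at a time, in at most $s$ steps. If $g/x^e$ is constant, we are done. Otherwise $(r-r_{<e})/x^e$ is the remainder of $(F-r_{<e})/x^e$ modulo $g/x^e$. So, after increasing $s$ polynomially, we may assume $g(0)\ne0$ and run $\textsc{Reduce}$.

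\emph{Invariant.} For the analysis, put $r_0=r$ and $r_{i+1}=r_i^-+\lambda x^{-d}r_i^+$, with the values of $v,d,\lambda$ used in round $i$. Let $E=(F-r)/g$. This rational function has no pole at a root of $g$, so all its poles are roots of $Q$. We show that, unless a failure occurs, the following hold for every $i$:
\begin{enumerate}
\item[(a)] $g_i(0)\ne0$ and $\deg r_i<\deg g_i$;
\item[(b)] $E$ has no pole at a root of $g_i$;
\item[(c)] $W_i=g_ir-gr_i$.
\end{enumerate}
They hold for $i=0$. If they hold for $i$, then
\begin{equation}\label{eq:Fi}
F_i=\frac{g_iF-W_i}{g}=r_i+g_iE\equiv r_i\pmod{g_i}.
\end{equation}

The polynomials $g_i$ and $r_i$ have at most $2s$ terms together. Each exponent is at distance less than $\gamma=L/(6J)$ from at most one possible value of $v$. So with probability at least $1-2s/J$, Lemma \ref{lem:fold} applies to $g_i$ and $r_i$. By item 1 of that lemma and \eqref{eq:Fi}, the polynomial $u=x^{-\lceil v\rceil}(g_i^-r_i^+-g_i^+r_i^-)$ satisfies
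\[
x^{-\lceil v\rceil}g_i^-F_i\equiv u\pmod{g_i},\qquad\deg u\le\Big(1-\frac1{6J}\Big)L .
\]
For $s_1$ as chosen below, Lemma \ref{lem:low} shows that $\Delta$ is computed correctly with probability $1-1/J$. Item 2 of Lemma \ref{lem:fold} gives (a) for $i+1$. Item 3 gives (c), since
\[
g_i\,(g_{i+1}r-gr_{i+1})=g_{i+1}W_i+g\,(g_{i+1}r_i-g_ir_{i+1})=g_{i+1}W_i+g\,(1-\lambda x^{-d})\Delta .
\]
For (b), note that $0$ is not a root of $g_{i+1}$, and let $\beta\ne0$ be a pole of $E$. Since $g_i(\beta)\ne0$, the numbers $g_i^-(\beta)$ and $g_i^+(\beta)$ are not both zero. So $g_{i+1}(\beta)=0$ for at most one $\lambda$. There are at most $2^s$ poles, so (b) fails with probability at most $1/J$.

When the loop ends, $\deg g_i\in\{1,2\}$ and so $\deg r_i\le\frac12\deg g_i$. By \eqref{eq:Fi} and Lemma \ref{lem:low}, the last call returns $r_i$ with probability $1-1/J$. By (c), the output is then $r$.

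\emph{Failure probability.} We have $\lceil2L/3\rceil\le4L/5$ for $L\ge3$, so there are at most $4s$ rounds. The total failure probability is at most $(4s(2s+2)+1)/J<1/500$.

\emph{Running time.} Each of $g_i$ and $r_i$ has at most $s$ terms and degree at most $2^s$. Their $\ell_1$ norms are at most $2^s(2^sJ)^{4s}$, and a common denominator for $r$ is also one for $r_i$. By (c), every polynomial handled in round $i$ is a fixed expression in $P,Q,g,r,g_i,r_i,g_{i+1},r_{i+1}$ and their shifted parts. So sizes do not compound from round to round. There is therefore a single explicit $s_1=\poly(s)$, with $s_1\ge6J$, such that all inputs (with denominators cleared) and all correct outputs of $\textsc{LowRemainder}$ are $s_1$-bounded. Each exact division has a $\poly(s)$-bounded quotient, and long division finds one of its terms per step. The total time is $\poly(s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ops}]
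For items 1 and 2, reduce $f$, $f_1f_2$ and $1/f$ modulo $g$. For item 3, reduce $f/g_2$ modulo $g_1$, and $(f_1g_2+f_2g_1)/(g_1+g_2)$ modulo $g_1g_2$. For item 4, let $B=2^{s+k}$, which exceeds all exponents of $g$ and of the remainder $r$. Substitute $y_j=z^{B^{j-1}}$ and $x=z^{B^n}$. The image of $g$ has degree $B^n\deg_xg$ and the image of $r$ has smaller degree, so the latter is the univariate remainder. We read $r$ from the base-$B$ digits of its exponents.
\end{proof}

To work without $k$ we guess it by doubling and test each candidate, as in \cite{Nak20}. The test compares orders of vanishing, and we treat the roots of unity separately from the other roots.

\begin{lemma}\label{lem:test1}
Given non-zero $s$-bounded $g,w\in\Z[x]$, we can decide with probability $1-\epsilon$, in time $\poly(s/\epsilon)$, whether $\ord_\alpha w\ge\ord_\alpha g$ for all $\alpha\ne0$ that are not roots of unity.
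\end{lemma}

\begin{proof}
Call such an $\alpha$ a \emph{violation} if the inequality fails. Take $s$ large, substitute $x^{2^s}$ for $x$, and double $s$. This does not change whether a violation exists.

For each power of two $L\in[2^{s/2},2^s]$, let $\rho=32s/L$ and $L'=s\,\Gamma(s,L)$. Cut $g$ into blocks $g_i$ at all gaps longer than $\Gamma(s,L)$, and cut $w$ into blocks $w_i$ at all gaps longer than $\Gamma(s,L')$. Divide every block by its lowest power of $x$. All blocks then have degree at most $L\cdot\poly(s)$, and $h=g_1$ has degree at most $L'$. Skip $L$ if $h$ is constant. In one \emph{trial} we call $\textsc{Roots}$ on $h$ and all the blocks, with radius $\rho$ and a size parameter $\poly(s)$ that makes them short. We reject if some $\alpha\in Z$, not a root of unity, has
\begin{equation}\label{eq:reject}
\min_i\ord_\alpha g_i>\min_i\ord_\alpha w_i .
\end{equation}
The left side is at most $\ord_\alpha g$, and by Lemma \ref{lem:gap} the right side equals $\ord_\alpha w$. So if $\textsc{Roots}$ succeeds, we reject only at a violation.

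Conversely, suppose that the original input had a violation, and let $p$ be the image of its primitive minimal polynomial under the substitution. Then $p$ divides $g$ and has $n\ge2^{s/2}$ distinct roots. All of them are violations of degree at most $n$. Take $L$ with $n\le L<2n$. By Lemma \ref{lem:gap}, each root of $p$ is a root of $h$ and satisfies \eqref{eq:reject}. By (F1), $\sum_{p(\alpha)=0}|\ln|\alpha||\le2s$. So at least $n/2$ roots of $p$ are within $8s/n\le\rho/2$ of the unit circle. Each of these lies in $\D(\xi,\rho)$ with probability at least $\rho/10$. Thus the expected number of roots of $p$ in this disc is at least $n\rho/20\ge1$.

On the other hand, the disc always contains a point $z_0$ at distance at least $\rho/(2L')$ from all roots of $h$. Lemma \ref{lem:distance} gives $|h(z_0)|\ge2^{-\poly(s)}$, while $|h|\le2^{\poly(s)}$ on $\D(z_0,4\rho)$. By Jensen's formula, $h$ has at most $R=\poly(s)$ roots in $\D(z_0,2\rho)\supseteq\D(\xi,\rho)$. Hence $\D(\xi,\rho)$ contains a root of $p$ with probability at least $1/R$. It suffices to make $\lceil R\ln(2/\epsilon)\rceil$ trials for each $L$, with the failure probabilities of all calls to $\textsc{Roots}$ summing to $\epsilon/2$.
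\end{proof}

For roots of unity we enumerate vanishing subsums, as in \cite{FGS08}. Let $\Phi_e$ be the $e$-th cyclotomic polynomial.

\begin{lemma}\label{lem:test2}
Given non-zero $s$-bounded $g,w\in\Z[x]$ with $\|g\|_0=t$, we can decide in time $t^{O(t)}\poly(s)$ whether $\ord_\zeta w\ge\ord_\zeta g$ for all roots of unity $\zeta$.
\end{lemma}

\begin{proof}
Let $\Pi$ be as in (F5), and let $\zeta$ be a root of unity with $\mu=\ord_\zeta g\ge1$. Put $c,c'\in\supp(g)$ in the same class if $\zeta^{\Pi(c-c')}=1$. For each $j<\mu$, the sum $\sum_cg_cc^j\zeta^c=0$ splits into minimal vanishing subsums, so by (F5) it vanishes on each class. In particular, no class is a singleton. Let $m$ be the greatest common divisor of all differences within classes. Then $\zeta^m$ has some order $e$ dividing $\Pi$. The class sums still vanish if $\zeta$ is replaced by any $\beta$ with $\beta^m=\zeta^m$. Taking conjugates, we see that $\Phi_e(x^m)^\mu$ divides $g$.

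So we enumerate all partitions of $\supp(g)$ without singletons, all $e\mid\Pi$ and all $\mu<t$. We reject if some $\Phi_e(x^m)^\mu$ divides $g$ but not $w$. Now $\Phi_e(x^m)^\mu$ divides $f$ if and only if $\Phi_e(x^m)$ divides $\theta^jf$ for all $j<\mu$. Moreover, $\Phi_e(x^m)$ divides $\sum_{a<m}x^af_a(x^m)$ if and only if $\Phi_e$ divides every $f_a$. At most $s$ of the $f_a$ are non-zero. After reducing their exponents modulo $e\le4^t$, dense division decides this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nobound}]
For $i=1,2,\dots$, run the algorithm of Theorem \ref{thm:main} with $k=2^i$. Suppose it returns a polynomial $\tilde r$ of degree less than $\deg g$. As $Q$ and $g$ are coprime, $\tilde r=r$ if and only if $g$ divides $w=P-Q\tilde r$. We stop if $w=0$. Otherwise we clear denominators, compare $\ord_0g$ with $\ord_0w$, and apply Lemma \ref{lem:test1} with $\epsilon=1/(1000\,i^2)$. Unless $g$ is promised to have no cyclotomic factor, we also apply Lemma \ref{lem:test2}. We stop if all tests pass.

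The probability that some test errs is less than $1/500$. The first run with $2^i\ge\size(r)$ fails with probability less than $1/500$. If neither event occurs, we stop with the correct answer no later than that run, and so within the claimed time.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Given a sparse $w\in\Z[x]$ and $N$ in binary, it is $\mathsf{NP}$-hard to decide whether $w$ and $x^N-1$ have a common root \cite{Pla84}. Put $P=g=x^N-1$ and $Q=w+(\|w'\|_1+1)\,g$. At every root $\zeta$ of $g$ we have $Q(\zeta)=w(\zeta)$ and $Q'(\zeta)\ne0$. So $P/Q$ has no pole at $\zeta$, and it vanishes there if and only if $w(\zeta)\ne0$. Hence $r=0$ if and only if there is no common root. We can decide this by running the supposed algorithm for the time it is allowed when $r=0$, and checking whether it outputs $0$.
\end{proof}

\end{document}
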